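\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\vt}{\vartheta}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
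\newcommand{\dA}{\partial_A}
\newcommand{\qv}[1]{\langle #1 \rangle}

\title{A truncation approach to time-inconsistent linear quadratic mean field games in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Qian on time-inconsistent linear-quadratic mean-field games for stochastic evolution equations with scalar noise. Suppose that the cost weights are continuous, nonnegative and nondecreasing in the initial time, that the control weight is uniformly positive, and that the mean-field Riccati equations of an associated multiperson game have uniformly bounded solutions. Then the equilibrium Riccati equation and the forward-backward equilibrium system have unique mild solutions, and these define a closed-loop equilibrium strategy. We truncate the feedback gain, solve the truncated problem by one contraction on the whole time interval, and show that the truncation is never active. The proof uses no existence or comparison theorem for Riccati equations and no regularization of the generator or the weights. It also dispenses with the sign condition on the mean-field coupling in the original statement.
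\end{abstract}

\section{Introduction}
A control problem is time-inconsistent when a plan that is optimal today ceases to be optimal once it is reconsidered. This typically happens when the cost depends on the time at which it is evaluated, as it does under non-exponential discounting. One then looks for an equilibrium, that is, a strategy from which no brief deviation is profitable to first order; see \cite{BKM17,HJZ12,Yon12}.

In linear-quadratic (LQ) problems, closed-loop equilibria are described by a Riccati equation in two time variables, whose coefficients depend on the diagonal values of the solution. For weights that are monotone in the initial time, Yong \cite{Yon17} solved this equation by taking a limit of multiperson differential games. Dou and L\"u \cite{DL20} carried the method over to stochastic evolution equations. In finite dimensions there are also fixed point proofs; see \cite[Section 6]{Yon12} and \cite{CCPW22,LM24} for particular classes of problems. The one closest to ours is due to Ma and Wang \cite{MW24}. They bound the solution by differentiating it along the diagonal, which requires differentiable weights. They then construct a local solution, continue it, and reach nonsmooth weights by mollification.

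Mean-field games \cite{HCM07,LL07} add a second difficulty, since the population mean evolves forward in time while costs are computed backward. Federico, Ghilli and Gozzi \cite{FGG25} treated time-consistent LQ games in Hilbert spaces, and Qian \cite[Theorem 2.7]{Qia26} recently obtained an existence and uniqueness theorem for the time-inconsistent ones. Qian's proof solves an $N$-person game for each partition of the time interval. It shows that the population means and the quadratic, linear and constant parts of the players' costs form Cauchy sequences, and passes to the limit in each equation. The solvability of the players' Riccati equations is quoted from \cite{Lu19}. Their uniform bound, and uniqueness for the limiting Riccati equation, are quoted from \cite{DL20}.

The present paper proves Qian's theorem directly, including the parts that are quoted in \cite{Qia26}. Besides the standing continuity and positivity conditions, we use two of its hypotheses: the monotonicity (H1) of the weights and the uniform bound (H3) on the mean-field Riccati equations of the game. The argument has three steps.
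\begin{itemize}
\item[(i)] We take as unknown the gain $(\Theta,\Psi)$ of the feedback $u=-\Theta X+\Psi z$, where $z$ is the population mean. For a given gain all the equations are linear. If the gain is truncated radially at a level $m$, the equilibrium condition becomes a contraction on all of $[0,T]$.
\item[(ii)] Radial truncation multiplies $\Theta$ by a scalar $\lambda\in[0,1]$. On the diagonal, this multiplies the nonpositive term of the Riccati equation by $2\lambda-\lambda^2\geq0$. That term is therefore at most $I$ near the diagonal. Under (H1), the uncontrolled Lyapunov equation with an extra source $I$ then gives a bound independent of $m$. So $\Theta$ is not truncated when $m$ is large.
\item[(iii)] Under (H3), the gains of the game are bounded approximate fixed points of the same contraction. One application of Gr\"onwall's inequality shows that $\Psi$ is not truncated either.
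\end{itemize}
The game enters only in (iii), because (H3) is formulated in terms of it. We solve none of the players' control problems.

The main new point is (ii). It replaces the Riccati comparison of \cite{Yon17,DL20}, as well as the differentiation, continuation and mollification of \cite{MW24}. The other ingredients have precedents. Those three papers already bound the solution by the cost of the uncontrolled system, and \cite{LM24,MW24} iterate on the gain. A different truncation is used for the Riccati system of open-loop equilibria in \cite[Theorem 4.2]{HJZ12}. Difference estimates like Lemma~\ref{lem:lip} occur in \cite{DL20,Qia26}. From \cite{Qia26} we take the decoupling equation \eqref{vt}, the algebra in Step 1 of Proposition~\ref{prop:gain}, the substitution $\mu=\ga-\vt z$, and the completion of the square in Section~\ref{sec:exist}. Our product rule for mild solutions, which replaces Yosida approximation, uses the device behind the mild It\^o formula of \cite{DJR19}. Everything we need from these sources is proved below.

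Section~\ref{sec:math} states the problem and the theorem, and Section~\ref{sec:lin} contains the product rule. Steps (i) and (ii) are carried out in Section~\ref{sec:trunc}. Section~\ref{sec:fb} contains step (iii) and solves the forward-backward system. The equilibrium property is verified in Section~\ref{sec:exist}.

\section{Mathematical Formulation and Main Results}\label{sec:math}
\subsection{Notation}
Let $H$ and $U$ be real separable Hilbert spaces, and let $A$ generate a $C_0$-semigroup on $H$. Let $W$ be a scalar Brownian motion with augmented filtration $\FF=\{\CF_t\}$, and write $\EE_t=\EE[\,\cdot\,|\CF_t]$. The symbol $L^2_\FF$ denotes square integrable adapted processes. We fix $T>0$ and put
\[
\Xi:=\{(s,t):0\leq t\leq s\leq T\},\qquad \CU[t,T]:=L^2_\FF(t,T;U).
\]
A partition $\Dl=\{0=t_0<\dots<t_N=T\}$ has mesh $\|\Dl\|$. All norms are written $|\cdot|$, and $|\cdot|_\infty$ is the supremum norm.

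For operator-valued functions, measurability and integrals are meant in the strong sense. By separability, measurability is preserved under products, adjoints, norms, and inversion of uniformly positive operators. Elements of $L^\infty$ are represented by everywhere bounded functions.

For bounded measurable $Y,f:[a,b]\to\CL(H)$ we write $-\dA Y=f$ if
\begin{equation}\label{mild}
Y(s)=e^{(b-s)A^*}Y(b)e^{(b-s)A}+\int_s^b e^{(r-s)A^*}f(r)e^{(r-s)A}\,dr,\qquad s\in[a,b].
\end{equation}
This is the mild form of $-\dot Y=A^*Y+YA+f$. It implies that $Y$ is strongly continuous, and it passes to subintervals by the semigroup property. On functions of $(s,t)$, the symbol $\dA$ acts in $s$. Equations with values in $H$ are also read in mild form. For example, $-\dot y=A^*y+h$ means that $y(s)=e^{(b-s)A^*}y(b)+\int_s^be^{(r-s)A^*}h(r)\,dr$.

\subsection{Mathematical Formulation}
The setting is that of \cite{Qia26}. Let $A_1,C\in L^\infty([0,T];\CL(H))$ and $B,D\in L^\infty([0,T];\CL(U;H))$. For $x\in L^2_{\CF_t}(\Omega;H)$ and $u\in\CU[t,T]$, the state equation
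\begin{equation}\label{see}
dX=[(A+A_1)X+Bu]\,ds+[CX+Du]\,dW,\qquad X(t)=x,
\end{equation}
has a unique mild solution, and $\EE_t|X(s)|^2\leq c\,(|x|^2+\EE_t\int_t^T|u|^2dr)$ for $s\in[t,T]$; see \cite[Chapters 6 and 7]{DZ92}. The population affects an agent only through its mean $z\in C([0,T];H)$. The agent's cost is
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)=\frac12\EE_t\Big[&\int_t^T\big(\qv{QX,X}+\qv{Ru,u}+\qv{\bar Q(X-\bar Sz),X-\bar Sz}\big)ds\\
&+\qv{FX(T),X(T)}+\qv{\bar F(X(T)-\bar Gz(T)),X(T)-\bar Gz(T)}\Big].
\end{aligned}
\end{equation}
Here $Q,R,\bar Q,\bar S$ are evaluated at $(s,t)$, and $F,\bar F,\bar G$ at $t$. All seven are norm-continuous functions whose values are bounded self-adjoint operators. Throughout, $Q,\bar Q,F,\bar F\geq0$ and $R\geq\dl I$ on $\Xi$ for some $\dl>0$.

\begin{ass}\label{ass}
{\rm(H1)} For each $s\in[0,T]$, the operators $Q(s,t)$, $\bar Q(s,t)$, $R(s,t)$, $F(t)$ and $\bar F(t)$ are nondecreasing in $t\in[0,s]$.
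\end{ass}

For $\Theta\in L^\infty([0,T];\CL(H;U))$ put
\[
A_\Theta:=A_1-B\Theta,\qquad C_\Theta:=C-D\Theta,\qquad \CM_\Theta Y:=A_\Theta^*Y+YA_\Theta+C_\Theta^*YC_\Theta .
\]
Let $\Phi\in L^\infty([0,T];U)$. Suppose that the population has initial mean $z_0\in H$ and uses the feedback $-\Theta X+\Phi$. Taking expectations in \eqref{see}, we find that its mean solves
\begin{equation}\label{z}
\dot z=(A+A_\Theta)z+B\Phi,\qquad z(0)=z_0.
\end{equation}
This is the function $z$ in \eqref{cost}. It does not change when a single agent deviates.

\begin{definition}\label{def:equi}
The pair $(\Theta,\Phi)$ is a \emph{closed-loop equilibrium strategy} if
\[
\liminf_{\e\to0^+}\frac{J(t,x;u^\e)-J(t,x;\widehat u)}{\e}\geq0\qquad\PP\text{-a.s.}
\]
for all $t\in[0,T)$, $x\in L^2_{\CF_t}(\Omega;H)$ and $u\in\CU[t,T]$. Here $\widehat u$ is the control produced by the feedback $-\Theta X+\Phi$ on $[t,T]$, while $u^\e$ equals $u$ on $[t,t+\e)$ and follows this feedback afterwards.
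\end{definition}

\subsection{Main Results}
The \emph{equilibrium Riccati equation} for $\Ga=\Ga(s,t)$, $(s,t)\in\Xi$, is
\begin{gather}
-\dA\Ga=\CM_\Theta\Ga+Q+\bar Q+\Theta^*R\Theta,\qquad\Ga(T,t)=F(t)+\bar F(t),\label{Ga}\\
\Theta(s)=K(s,s)^{-1}L(s,s)\quad\text{for a.e. }s,\label{Theta}
\end{gather}
where
\begin{gather*}
K:=R+D^*\Ga D,\qquad L:=B^*\Ga+D^*\Ga C,\\
\La:=(L-K\Theta)^*=\Ga B+C_\Theta^*\Ga D-\Theta^*R .
\end{gather*}
In such formulas, the coefficients of \eqref{see}, the feedback and $z$ are evaluated at $s$. The \emph{forward-backward system} for $(\ga,z)$ consists of \eqref{z} and
\begin{gather}
-\partial_s\ga=(A+A_\Theta)^*\ga+\La\Phi-\bar Q\bar Sz,\qquad\ga(T,t)=-\bar F(t)\bar G(t)z(T),\label{ga}\\
\Phi(s)=-K(s,s)^{-1}B^*\ga(s,s)\quad\text{for a.e. }s.\label{Phi}
\end{gather}
As in \cite{Qia26}, mild solutions are sought in the following classes:
\begin{itemize}
\item $\Ga\in L^\infty(\Xi;\CL(H))$, with $\Ga(\cdot,t)$ strongly continuous, self-adjoint and nonnegative for a.e.\ $t$;
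\item $\ga\in L^\infty(\Xi;H)$ with $\ga(\cdot,t)$ continuous, and $z\in C([0,T];H)$.
\end{itemize}
For a.e.\ $t$, the values $\Ga(t,t)$ and $\ga(t,t)$ are strong limits of averages over $s\in[t,t+1/n]$. Hence $\Theta$ and $\Phi$ are well defined and belong to $L^\infty$.

To state the second hypothesis, call a pair $g=(\Theta,\Psi)$ of bounded measurable functions $[0,T]\to\CL(H;U)$ a \emph{gain}. The norm of a pair is the larger of the norms of its components. For an arbitrary gain, let $\Ga^g$ solve the linear equation \eqref{Ga}, without imposing \eqref{Theta}. It determines $K^g,L^g,\La^g$. Then let $\vt^g$ solve the linear equation
\begin{equation}\label{vt}
-\dA\vt=A_\Theta^*\vt+\vt(A_\Theta+B\Psi)+\La\Psi-\bar Q\bar S,\qquad\vt(T,t)=-\bar F(t)\bar G(t).
\end{equation}
We omit the superscript when the gain is clear. Note that $\Ga^g(s,t)$ and $\vt^g(s,t)$ depend only on the restriction of $g$ to $(s,T]$.

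The multiperson game attached to a partition $\Dl$ has a gain $g^\Dl$, defined by backward recursion. Once $g^\Dl$ is known on $(t_{k+1},T]$, consider on $[t_k,t_{k+1}]$ the equations
\begin{align}
-\dA P_k&=\CM_0P_k+(Q+\bar Q)(\cdot,t_k)-L_k^*K_k^{-1}L_k,\label{Pk}\\
-\dA\rho_k&=A_{\Theta_k}^*\rho_k+\rho_kA_{\Theta_k}-\rho_kBK_k^{-1}B^*\rho_k-(\bar Q\bar S)(\cdot,t_k),\label{rhok}
\end{align}
with $P_k(t_{k+1})=\Ga^{g^\Dl}(t_{k+1},t_k)$ and $\rho_k(t_{k+1})=\vt^{g^\Dl}(t_{k+1},t_k)$, where
\[
K_k:=R(\cdot,t_k)+D^*P_kD,\qquad L_k:=B^*P_k+D^*P_kC,\qquad\Theta_k:=K_k^{-1}L_k.
\]
Set $g^\Dl:=(\Theta_k,-K_k^{-1}B^*\rho_k)$ on $I_k$, where $I_0=[0,t_1]$ and $I_k=(t_k,t_{k+1}]$ for $k\geq1$. Equation \eqref{Pk} always has a unique nonnegative solution (Remark~\ref{rem:Pk}), so only \eqref{rhok} calls for a hypothesis.

\begin{ass}\label{ass-rho}
{\rm(H3)} There are a constant $c_\rho$ and partitions $\Dl$ of arbitrarily small mesh for which \eqref{rhok} has a mild solution with $|\rho_k|_\infty\leq c_\rho$ for every $k$.
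\end{ass}

\begin{theorem}\label{thm:main}
Suppose that {\rm(H1)} and {\rm(H3)} hold. Then \eqref{Ga}--\eqref{Theta} has a unique mild solution $\Ga$, and the system \eqref{z}, \eqref{ga}, \eqref{Phi} has a unique mild solution $(\ga,z)$. The pair $(\Theta,\Phi)$ given by \eqref{Theta} and \eqref{Phi} is a closed-loop equilibrium strategy.
\end{theorem}

\begin{rem}
Theorem~\ref{thm:main} contains \cite[Theorem 2.7]{Qia26}. The functions $\Ga_k,\vt_k$ of that paper are our $\Ga^{g^\Dl}(\cdot,t_k),\vt^{g^\Dl}(\cdot,t_k)$ on $[t_{k+1},T]$, and its hypothesis (H3) requires the above bound for every partition. It also assumes that $\bar S$ and $\bar G$ are monotone in $t$, and imposes a sign condition (H2) on $\bar Q\bar S$ and $\bar F\bar G$. We use neither of these.
\end{rem}

\section{Linear Equations in Hilbert Spaces}\label{sec:lin}
Let $f$ and finitely many $V_i,V_i'$ be bounded measurable functions $[a,b]\to\CL(H)$. By Picard iteration, the equation $-\dA Y=\sum_iV_iYV_i'+f$ with prescribed $Y(b)$ has exactly one bounded solution. Gr\"onwall's inequality gives
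\begin{equation}\label{lin}
|Y(s)|\leq c\,\Big(|Y(b)|+\int_s^b|f(r)|\,dr\Big),
\end{equation}
where $c$ depends only on $A$, $T$ and a bound for $\sum_i|V_i|_\infty|V_i'|_\infty$. The same holds for linear equations with values in $H$. All our computations involving $A$ go through the next lemma.

\begin{lem}\label{lem:prod}
Let $-\dA Y=f$ on $[a,b]$. For $i=1,2$, let $X_i$ be a mild solution of $dX_i=(AX_i+\alpha_i)\,ds+\sigma_i\,dW$, with $X_i(a)\in L^2_{\CF_a}(\Omega;H)$ and $\alpha_i,\sigma_i\in L^2_\FF(a,b;H)$. For $Z\in\CL(H)$ put
\[
\beta_s(Z):=\qv{Z\alpha_1(s),X_2(s)}+\qv{ZX_1(s),\alpha_2(s)}+\qv{Z\sigma_1(s),\sigma_2(s)}.
\]
Then
\[
\qv{Y(a)X_1(a),X_2(a)}=\EE_a\Big[\qv{Y(b)X_1(b),X_2(b)}+\int_a^b\big(\qv{fX_1,X_2}-\beta_s(Y(s))\big)ds\Big].
\]
\end{lem}
\begin{proof}
Write $Z^{(h)}:=e^{hA^*}Ze^{hA}$ and fix $r\in[a,b]$. By the definition of a mild solution, $s\mapsto e^{(r-s)A}X_i(s)$ is an It\^o process on $[a,r]$ with differential $e^{(r-s)A}(\alpha_i\,ds+\sigma_i\,dW)$. Its supremum is square integrable, so the stochastic integrals in the ordinary It\^o product formula are martingales. That formula gives
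\[
\EE_a\qv{ZX_1(r),X_2(r)}=\qv{Z^{(r-a)}X_1(a),X_2(a)}+\EE_a\int_a^r\beta_s(Z^{(r-s)})\,ds.
\]
Take $Z=f(r)$ and integrate over $r\in[a,b]$. Then add the identity for $Z=Y(b)$ and $r=b$. By \eqref{mild}, $Y(s)=Y(b)^{(b-s)}+\int_s^bf(r)^{(r-s)}dr$. So, by Fubini's theorem, the right-hand sides add up to $\qv{Y(a)X_1(a),X_2(a)}+\EE_a\int_a^b\beta_s(Y(s))\,ds$.
\end{proof}

\begin{lem}\label{lem:pos}
\begin{itemize}
\item[\rm(i)] Let $\Theta$ be bounded and $-\dA Y=\CM_\Theta Y+f$ on $[a,b]$. If $Y(b)\geq0$ and $f\geq0$ a.e., then $Y$ is self-adjoint and nonnegative.
\item[\rm(ii)] Let $-\dA Y=f$ and $\dot z=Az+\alpha$ on $[a,b]$, with $\alpha\in L^\infty([a,b];H)$. Then $y=Yz$ solves $-\dot y=A^*y+fz-Y\alpha$.
\end{itemize}
\end{lem}
\begin{proof}
Fix $s\in[a,b]$ and $\varphi\in H$. We apply Lemma~\ref{lem:prod} on $[s,b]$.

(i) The adjoint $Y^*$ solves the same equation, so $Y=Y^*$. Let $X_1=X_2=X$ solve $dX=(A+A_\Theta)X\,dr+C_\Theta X\,dW$ with $X(s)=\varphi$. Then $\beta_r(Y)=\qv{(\CM_\Theta Y)X,X}$, and hence
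\[
\qv{Y(s)\varphi,\varphi}=\EE\Big[\qv{Y(b)X(b),X(b)}+\int_s^b\qv{fX,X}\,dr\Big]\geq0.
\]

(ii) Take $X_1=z$ and $X_2(r)=e^{(r-s)A}\varphi$. The resulting identity is the mild form of the equation for $y$, tested against $\varphi$.
\end{proof}

\section{The Truncated Equilibrium Equation}\label{sec:trunc}
In this section we assume (H1) but not (H3).

\subsection{Solvability}
For every gain $g$ we have
\begin{equation}\label{mono}
0\leq\Ga^g(s,t)\leq\Ga^g(s,t'),\qquad 0\leq t\leq t'\leq s\leq T.
\end{equation}
This follows from Lemma~\ref{lem:pos}(i), applied to $\Ga^g(\cdot,t)$ and then, using (H1), to $\Ga^g(\cdot,t')-\Ga^g(\cdot,t)$. In particular $K^g\geq\dl I$, and we may define
\[
\CT^g(s,t):=\big(K^{-1}L,\,-K^{-1}B^*\vt\big)(s,t).
\]
Our aim is a gain with $g(s)=\CT^g(s,s)$. Let $\omega$ be a continuous nondecreasing function with $\omega(0)=0$ that is a modulus of continuity for all seven weights in \eqref{cost}.

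\begin{lem}\label{lem:lip}
For each $m>0$ there is $c_m>0$ with the following property. Let $g,g'$ be gains bounded by $m$, let $t,t'\in[0,s]$, and let $Y$ stand for any of $\Ga,K,L,\vt,\CT$. Then $|Y^g(s,t)|\leq c_m$ and
\begin{equation}\label{lip}
|Y^g(s,t)-Y^{g'}(s,t')|\leq c_m\Big(\omega(|t-t'|)+\int_s^T|g(r)-g'(r)|\,dr\Big).
\end{equation}
\end{lem}
\begin{proof}
The bounds follow from \eqref{lin}, applied first to \eqref{Ga} and then to \eqref{vt}, and from $K\geq\dl I$. Write $\omega_0:=\omega(|t-t'|)$ and let $\ell(s)$ be the bracket in \eqref{lip}. The function $\ell$ is nonincreasing. Constants $c$ may depend on $m$.

On $[\max\{t,t'\},T]$, the difference $Z=\Ga^g(\cdot,t)-\Ga^{g'}(\cdot,t')$ satisfies
\[
-\dA Z=\CM_\Theta Z+f,\qquad|f|\leq c\,(\omega_0+|g-g'|),\qquad|Z(T)|\leq c\,\omega_0.
\]
Thus \eqref{lin} gives \eqref{lip} for $\Ga$, and hence for $K$ and $L$. It follows that the two functions $\La$ differ by at most $c\,(\ell+|g-g'|)$. So $Z=\vt^g(\cdot,t)-\vt^{g'}(\cdot,t')$ satisfies
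\[
-\dA Z=A_\Theta^*Z+Z(A_\Theta+B\Psi)+f,\qquad|f|\leq c\,(\ell+|g-g'|),\qquad|Z(T)|\leq c\,\omega_0,
\]
and \eqref{lin} gives \eqref{lip} for $\vt$. The estimate for $\CT$ follows because $|K^{-1}-(K')^{-1}|\leq\dl^{-2}|K-K'|$ whenever $K,K'\geq\dl I$.
\end{proof}

Taking $g'=g$, we see that $\Ga^g$ and $\vt^g$ are norm-continuous in $t$, uniformly in $s$. They are therefore strongly continuous on $\Xi$, and $s\mapsto\CT^g(s,s)$ is again a gain.

Let $[Z]_m:=mZ/\max\{m,|Z|\}$ be the radial retraction onto the ball of radius $m$. As in any normed space, it is $2$-Lipschitz. We apply it to pairs componentwise.

\begin{prop}\label{prop:trunc}
For each $m>0$ there is a unique gain $g$ such that
\begin{equation}\label{trunc}
g(s)=[\CT^g(s,s)]_m,\qquad s\in[0,T].
\end{equation}
\end{prop}
\begin{proof}
The gains bounded by $m$ form a complete metric space for the Bielecki norm $\|g\|:=\sup_se^{4c_ms}|g(s)|$. The right-hand side of \eqref{trunc} maps this space into itself. It is a contraction, since by \eqref{lip}
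\[
e^{4c_ms}\,\big|[\CT^g(s,s)]_m-[\CT^{g'}(s,s)]_m\big|\leq2c_m\|g-g'\|\int_s^Te^{-4c_m(r-s)}dr\leq\tfrac12\|g-g'\|.\qedhere
\]
\end{proof}

\subsection{Uniform Boundedness Estimates}
Expanding $\CM_\Theta$, we can write \eqref{Ga} as
\begin{equation}\label{Sigma}
-\dA\Ga=\CM_0\Ga+Q+\bar Q+\Sigma,\qquad\Sigma:=\Theta^*K\Theta-\Theta^*L-L^*\Theta.
\end{equation}
At any point $(s,t)$ where $\Theta=\lambda K^{-1}L$ with $0\leq\lambda\leq1$, we have
\begin{equation}\label{sign}
\Sigma=-(2\lambda-\lambda^2)L^*K^{-1}L\leq0.
\end{equation}
Let $\Pi$ solve the linear equation
\[
-\dA\Pi=\CM_0\Pi+(|Q+\bar Q|_\infty+1)I,\qquad\Pi(T)=F(T)+\bar F(T),
\]
and put $m_0:=\dl^{-1}(|B|_\infty+|C|_\infty|D|_\infty)|\Pi|_\infty$. This number depends only on the data.

\begin{lem}\label{lem:barrier}
Let $g$ be a gain and $\Dl$ a partition such that $\Sigma(s,t_k)\leq I$ for all $k$ and all $s\in(t_k,t_{k+1})$. Then, for all $k$ and all $s\in[t_k,t_{k+1}]$,
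\[
\Ga(s,t_k)\leq\Pi(s)\qquad\text{and}\qquad|(K^{-1}L)(s,t_k)|\leq m_0.
\]
\end{lem}
\begin{proof}
We use backward induction on $k$. Suppose that $\Ga(t_{k+1},t_{k+1})\leq\Pi(t_{k+1})$; for $k=N-1$ this holds with equality. By \eqref{mono}, the function $Z:=\Pi-\Ga(\cdot,t_k)$ satisfies $Z(t_{k+1})\geq0$. By \eqref{Sigma}, on $[t_k,t_{k+1}]$,
\[
-\dA Z=\CM_0Z+\big(|Q+\bar Q|_\infty I-(Q+\bar Q)(\cdot,t_k)\big)+\big(I-\Sigma(\cdot,t_k)\big).
\]
Both source terms are nonnegative, so $Z\geq0$ on $[t_k,t_{k+1}]$ by Lemma~\ref{lem:pos}(i). At $s=t_k$ this is the hypothesis for the next step. The second bound follows from $0\leq\Ga\leq\Pi$ and $K\geq\dl I$.
\end{proof}

\begin{theorem}\label{thm:ric}
Suppose that {\rm(H1)} holds. Let $m>m_0$ and let $g=(\Theta,\Psi)$ solve \eqref{trunc}. Then $\Ga^g$ is the unique mild solution of \eqref{Ga}--\eqref{Theta}.
\end{theorem}
\begin{proof}
By \eqref{trunc} and \eqref{sign}, $\Sigma(s,s)\leq0$ for every $s$. By \eqref{lip} for $K$ and $L$, there is $c$ such that
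\[
\Sigma(s,t)\leq\Sigma(s,t)-\Sigma(s,s)\leq c\,\omega(s-t)I,\qquad(s,t)\in\Xi.
\]
So Lemma~\ref{lem:barrier} applies to every partition with $c\,\omega(\|\Dl\|)\leq1$. The required mesh depends on $m$, but the resulting bound does not. Each $t<T$ is a node of such a partition, and $\Ga(T,T)=\Pi(T)$. Hence $|(K^{-1}L)(t,t)|\leq m_0$ for all $t$. The first component of \eqref{trunc} is thus \eqref{Theta}, which proves existence.

Let $\Ga^1,\Ga^2$ be mild solutions, with feedback operators $\Theta^1,\Theta^2\in L^\infty$. By uniqueness for the linear equation \eqref{Ga}, $\Ga^i=\Ga^{(\Theta^i,0)}$. Then \eqref{Theta} and \eqref{lip} give $|\Theta^1(s)-\Theta^2(s)|\leq c\int_s^T|\Theta^1-\Theta^2|\,dr$ for a.e.\ $s$. By Gr\"onwall's inequality $\Theta^1=\Theta^2$ a.e., and so $\Ga^1=\Ga^2$.
\end{proof}

\begin{rem}\label{rem:Pk}
If the weights do not depend on $t$, neither does $\Ga$. By \eqref{Sigma} and \eqref{sign} with $\lambda=1$, the system \eqref{Ga}--\eqref{Theta} is then the usual Riccati equation. Apply Theorem~\ref{thm:ric} on $[t_k,t_{k+1}]$, with the running weights frozen at $t=t_k$ and the nonnegative terminal weight $\Ga^{g^\Dl}(t_{k+1},t_k)$. This shows that \eqref{Pk} has a unique nonnegative mild solution.
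\end{rem}

\section{The Forward-Backward System}\label{sec:fb}
\subsection{Removal of the Truncation}
The following proposition is the only place where (H3) is used.

\begin{prop}\label{prop:gain}
Suppose that {\rm(H1)} and {\rm(H3)} hold, and let $m>\max\{m_0,\dl^{-1}|B|_\infty c_\rho\}$. Then the solution $g=(\Theta,\Psi)$ of \eqref{trunc} satisfies $g(s)=\CT^g(s,s)$. That is,
\begin{equation}\label{fixed}
\Theta(s)=K(s,s)^{-1}L(s,s),\qquad\Psi(s)=-K(s,s)^{-1}B^*\vt(s,s),\qquad s\in[0,T].
\end{equation}
\end{prop}
\begin{proof}
Let $\Dl$ be one of the partitions in (H3).

\smallskip\noindent\textbf{Step 1}. We claim that
\begin{equation}\label{game}
g^\Dl(s)=\CT^{g^\Dl}(s,t_k)\quad\text{for }s\in I_k,\qquad\text{and}\qquad|g^\Dl|_\infty\leq m.
\end{equation}
In this step $\Ga,\La,\Sigma,\vt$ belong to the gain $g^\Dl$. Since $\Theta_k=K_k^{-1}L_k$, the identities \eqref{Sigma} and \eqref{sign} with $\lambda=1$ turn \eqref{Pk} into the linear equation \eqref{Ga} for $P_k$, with $t=t_k$. The functions $P_k$ and $\Ga(\cdot,t_k)$ agree at $t_{k+1}$, so they agree on $[t_k,t_{k+1}]$. Consequently $\La(\cdot,t_k)=0$ and $\Sigma(\cdot,t_k)\leq0$ on $I_k$. Equation \eqref{rhok} is now the linear equation \eqref{vt} for $\rho_k$, with $t=t_k$. In the same way, $\rho_k=\vt(\cdot,t_k)$ on $[t_k,t_{k+1}]$. This proves the identity in \eqref{game}. The first component of $g^\Dl$ is bounded by $m_0$ by Lemma~\ref{lem:barrier}, and the second by $\dl^{-1}|B|_\infty c_\rho$ by (H3).

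\smallskip\noindent\textbf{Step 2}. Put $d(s):=|\CT^g(s,s)-g^\Dl(s)|$. Since $g^\Dl=[g^\Dl]_m$, equation \eqref{trunc} gives $|g-g^\Dl|\leq2d$. By \eqref{game} and \eqref{lip},
\[
d(s)\leq c_m\,\omega(\|\Dl\|)+2c_m\int_s^Td(r)\,dr.
\]
Gr\"onwall's inequality yields
\[
|\CT^g(s,s)|\leq m+d(s)\leq m+c_me^{2c_mT}\omega(\|\Dl\|).
\]
The left-hand side does not depend on $\Dl$, and the mesh can be taken arbitrarily small. Hence $|\CT^g(s,s)|\leq m$, and the truncation in \eqref{trunc} has no effect.
\end{proof}

\subsection{Existence and Uniqueness of the Solution}
From now on $g=(\Theta,\Psi)$ is the gain of Proposition~\ref{prop:gain}, and $\Ga,K,L,\La,\vt$ belong to it. By Theorem~\ref{thm:ric}, $\Ga$ is the solution of \eqref{Ga}--\eqref{Theta}.

\begin{theorem}\label{thm:fb}
Suppose that {\rm(H1)} and {\rm(H3)} hold. Then the system \eqref{z}, \eqref{ga}, \eqref{Phi} has exactly one mild solution. It is given by
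\begin{equation}\label{sol}
\dot z=(A+A_\Theta+B\Psi)z,\quad z(0)=z_0,\qquad\ga(s,t)=\vt(s,t)z(s),\qquad\Phi=\Psi z.
\end{equation}
\end{theorem}
\begin{proof}
Every $\Phi\in L^\infty([0,T];U)$ determines $z$ and then $\ga$ through the linear equations \eqref{z} and \eqref{ga}. We must find those $\Phi$ for which \eqref{Phi} holds. Put
\[
v:=\Phi-\Psi z,\qquad\mu(s,t):=\ga(s,t)-\vt(s,t)z(s).
\]
By Lemma~\ref{lem:pos}(ii), \eqref{vt} and \eqref{z},
\[
-\partial_s(\vt z)=(A+A_\Theta)^*\vt z+\La\Psi z-\vt Bv-\bar Q\bar Sz.
\]
Subtracting this from \eqref{ga}, we obtain
\[
-\partial_s\mu=(A+A_\Theta)^*\mu+(\La+\vt B)v,\qquad\mu(T,t)=0.
\]
Thus $|\mu(s,t)|\leq c\int_s^T|v|\,dr$ on $\Xi$. By \eqref{fixed}, condition \eqref{Phi} is equivalent to
\[
v(s)=-K(s,s)^{-1}B^*\mu(s,s)\quad\text{for a.e. }s.
\]
If $v=0$, then $\mu=0$ and this condition holds. Conversely, the condition gives $|v(s)|\leq c\int_s^T|v|\,dr$ a.e., so $v=0$ by Gr\"onwall's inequality. The system is therefore equivalent to \eqref{sol}, and the linear equation for $z$ in \eqref{sol} has exactly one mild solution.
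\end{proof}

\section{Existence of Closed-loop Equilibrium Strategy}\label{sec:exist}
\begin{prop}\label{prop:equi}
Suppose that {\rm(H1)} and {\rm(H3)} hold. Then the pair $(\Theta,\Phi)$ given by \eqref{fixed} and \eqref{sol} is a closed-loop equilibrium strategy.
\end{prop}
\begin{proof}
Fix $t$ and $x$. Functions of two time variables are evaluated at $(s,t)$. Let $u\in\CU[t,T]$ have state $X$, and put $w:=u+\Theta X$, so that
\[
dX=(AX+A_\Theta X+Bw)\,ds+(C_\Theta X+Dw)\,dW.
\]
We apply Lemma~\ref{lem:prod} with $(Y,X_1,X_2)$ equal to $(\Ga(\cdot,t),X,X)$ and to $(\vt(\cdot,t),z,X)$. Using \eqref{sol} and $\qv{R\Theta X,\Theta X}=\qv{Ru,u}+2\qv{\Theta^*Rw,X}-\qv{Rw,w}$, we get
\begin{align*}
\qv{\Ga(t,t)x,x}&=\EE_t\Big[\qv{(F+\bar F)(t)X(T),X(T)}\\
&\qquad\quad+\int_t^T\big(\qv{(Q+\bar Q)X,X}+\qv{Ru,u}-\qv{Kw,w}-2\qv{\La w,X}\big)ds\Big],\\
\qv{\ga(t,t),x}&=\EE_t\Big[-\qv{(\bar F\bar G)(t)z(T),X(T)}+\int_t^T\big(\qv{\La\Phi-\bar Q\bar Sz,X}-\qv{B^*\ga,w}\big)ds\Big].
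\end{align*}
Add half of the first identity to the second and compare with \eqref{cost}. This gives
\[
J(t,x;u)=J_0+\EE_t\int_t^T\big(\tfrac12\qv{Kw,w}+\qv{B^*\ga,w}+\qv{\La(w-\Phi),X}\big)ds,
\]
where $J_0$ does not depend on $u$. The control $\widehat u$ corresponds to $w=\Phi$. Hence, with $v:=w-\Phi$,
\begin{equation}\label{Jdiff}
J(t,x;u)-J(t,x;\widehat u)=\EE_t\int_t^T\big(\tfrac12\qv{Kv,v}+\qv{\kappa,v}\big)ds,
\end{equation}
where
\[
\kappa:=(L-K\Theta)X+(K\Psi+B^*\vt)z.
\]
By \eqref{fixed}, both operators in parentheses vanish on the diagonal. So \eqref{lip} gives $|\kappa(s)|\leq c\,\omega(s-t)(1+|X(s)|)$. Since $K\geq\dl I$, the integrand in \eqref{Jdiff} is at least $-|\kappa|^2/(2\dl)$.

Now replace $u$ by $u^\e$. The integrand in \eqref{Jdiff} is unchanged on $[t,t+\e)$ and vanishes afterwards. In particular, $J(t,x;u^\e)$ has a version that is continuous in $\e$. By the moment bound for \eqref{see}, almost surely, for all $\e\in(0,T-t)$,
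\[
J(t,x;u^\e)-J(t,x;\widehat u)\geq-c\,\e\,\omega(\e)^2\Big(1+|x|^2+\EE_t\int_t^T|u|^2ds\Big).
\]
Dividing by $\e$ and letting $\e\to0^+$ gives the inequality in Definition~\ref{def:equi}.
\end{proof}

Theorems~\ref{thm:ric} and~\ref{thm:fb} and Proposition~\ref{prop:equi} together prove Theorem~\ref{thm:main}.

\end{document}
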